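\documentclass[12pt,reqno]{amsart}

\usepackage{a4wide}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\R}{\mathcal{R}}
\newcommand{\Sp}{\mathcal{S}}
\newcommand{\D}{\R\times\Sp}
\newcommand{\dR}{{\partial\R}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\md}{\mathcal{M}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\sn}{|s\cdot n|}
\newcommand{\wto}{\rightharpoonup}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title[Weak continuity in radiative transfer]{An elementary proof of weak continuity
for parameter identification in stationary radiative transfer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Egger and Schlottbom showed that the solution of the stationary radiative transfer
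equation depends weakly continuously on the absorption and scattering rates. Their
proof rests on the velocity averaging lemma and on an $L^p$ solvability theory. We
give a short proof that assumes neither. After the attenuation has been made constant,
solvability follows from two one-line norm bounds. The passage to the limit then needs
only an energy inequality, polar coordinates, and dominated convergence. The argument
also covers integrable data and gives norm convergence of the densities.
\end{abstract}

\maketitle

\section{Introduction}

The subject of this note is the boundary value problem of stationary radiative transfer,
\begin{alignat}{2}
s\cdot\nabla\phi(r,s)+\mu(r)\phi(r,s)
 &=\sigma(r)\Big(\int_\Sp\phi(r,s')\dd s'-\phi(r,s)\Big)+f(r,s)
 &\quad&\text{in }\D, \label{eq:rte}\\
\phi(r,s)&=g(r,s)&&\text{on }\Gamma_-. \label{eq:bc}
\end{alignat}
The unknown $\phi$ is a particle density over positions $r\in\R$ and unit directions
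$s\in\Sp$. Particles are emitted by $f$, or injected by $g$ through the inflow boundary
$\Gamma_-$. They are absorbed at rate $\mu$ and scattered at rate $\sigma$.

In optical tomography one tries to recover these rates from a measurement $\md$ of the
outgoing flux $B\phi=\int_{s\cdot n>0}\phi\; s\cdot n\dd s$. Writing
$\phi=S(\mu,\sigma)$, Egger and Schlottbom \cite{ES} do so by minimizing
\begin{align}\label{eq:tikhonov}
\|BS(\mu,\sigma)-\md\|_{L^q(\dR)}^q
+\alpha\|\mu-\mu_0\|_{L^p(\R)}^p+\alpha\|\sigma-\sigma_0\|_{L^p(\R)}^p
\end{align}
under pointwise bounds on $\mu$ and $\sigma$. Their central result
\cite[Theorem~3.2]{ES} is that, for $1<p,q<\infty$, the nonlinear map $S$ takes weakly
convergent sequences in $L^p\times L^p$ to weakly convergent sequences in the graph
space $\V^q$. Existence and stability of minimizers are deduced from it.

The proof in \cite{ES} has two substantial inputs. One is the averaging lemma of Golse,
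Lions, Perthame, and Sentis \cite{GLPS}, whose $L^q$ compactness statement comes from
Fourier analysis, interpolation, and the compact embedding of fractional Sobolev spaces.
The other is a uniform a-priori estimate that allows vanishing absorption. It is obtained
in \cite{ESLp} from separate contraction arguments in $L^1$ and $L^\infty$ and the
Riesz--Thorin theorem. The later proof by Haltmeier, Neumann, and Rabanser
\cite[Theorem~2.3]{HNR} uses the same two inputs.

Our purpose is to prove the theorem without them. We add a multiple of $\phi$ to both
sides of \eqref{eq:rte} so that the left-hand side has constant coefficients. Its inverse
$\cL$ is then independent of the parameters, and we get a contraction in every $L^q$ at
once. Next we arrange the equation for the difference of two solutions so that the
parameter increments multiply the \emph{fixed} limit solution; in \cite{ES,HNR} they
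multiply the varying one. It remains to show that $\cL(a_ju)\to0$ in norm when $u$ is
fixed and the bounded functions $a_j(r)$ tend weakly to zero. In polar coordinates this
reduces to the definition of weak convergence. No Fourier transform, interpolation
theorem, or compactness criterion is used.

The devices we combine have a history. Making the attenuation constant is the
null-collision method of Monte Carlo transport \cite{Woodcock,Galtier}. Contraction
factors of the form $1-e^{-c}$ appear in \cite{ESLp}, for more general coefficients.
The weakly singular kernel produced by polar coordinates goes back to Peierls
\cite{Peierls}; see also \cite{Vladimirov}. Our Lemma~\ref{lem:osc} is a dual,
qualitative form of velocity averaging on the sphere. Its closest relatives are the
compactness result for line integrals of Dematt\`e, Jang, and Vel\'azquez
\cite[Proposition~1.2]{DJV} and the physical-space $TT^*$ argument by which Alphonse,
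Guelmame, and Vovelle \cite{AGV} prove quantitative averaging lemmas for general vector
fields. That oscillating rates may be replaced by their averages is also familiar from
homogenization \cite{DumasGolse,BalJing}. What we contribute is the short and complete
proof that results from the combination.

Section~\ref{sec:prelim} fixes the setting and constructs the solution.
Section~\ref{sec:weak} proves weak continuity. Consequences for \eqref{eq:tikhonov} are
drawn in Section~\ref{sec:control}, which is followed by a brief summary.

\section{Preliminaries}\label{sec:prelim}

We work under the hypotheses of \cite{ES}, which are stated there for $d=3$.
\begin{enumerate}\itemsep1ex
\item[(A1)] $\R\subset\RR^d$, $d\ge2$, is a bounded Lipschitz domain. Its diameter is
 $\ell$ and its outer unit normal is $n$.
\item[(A2)] $\mu$ is measurable and $0\le\mu\le\overline\mu$ a.e.\ in $\R$.
\item[(A3)] $\sigma$ is measurable and $0\le\sigma\le\overline\sigma$ a.e.\ in $\R$.
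\end{enumerate}
The constants $\overline\mu,\overline\sigma\ge0$ are fixed. The sphere
$\Sp=\mathbb{S}^{d-1}$ has area $\omega$, and $\mathrm{d}s$ is surface measure divided
by $\omega$, so that $\Theta v=\int_\Sp v\dd s$ is the mean over directions. Throughout,
$1\le q<\infty$ and $\|\cdot\|_q$ is the norm of $L^q=L^q(\D)$. We put
$\Gamma_\pm=\{(r,s)\in\dR\times\Sp:\pm s\cdot n(r)>0\}$ and
\begin{align*}
\V^q&=\{v\in L^q:\ s\cdot\nabla v\in L^q,\ v|_{\Gamma_-}\in L^q(\Gamma_-;\sn)\},\\
\|v\|_{\V^q}^q&=\|v\|_q^q+\|s\cdot\nabla v\|_q^q+\|v\|_{L^q(\Gamma_-;\sn)}^q .
\end{align*}

The only background we need is the usual description of this space along
characteristics; see \cite[Chapter~XXI]{DL} and \cite[Section~2 and (13)]{ESLp}. Let
$\tau(r,s)=\inf\{t>0:r-ts\notin\R\}\le\ell$. For each $s$, the domain is a union of
chords parallel to $s$, and for integrable or nonnegative $v$,
\begin{align}\label{eq:chords}
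\int_{\D}v\dd(r,s)=\int_{\Gamma_\pm}\int_0^{\tau(r,\pm s)}v(r\mp ts,s)\dd t\;\sn\dd(r,s).
\end{align}
A function $v\in L^q$ has $s\cdot\nabla v\in L^q$ exactly when it has a representative
that is absolutely continuous on almost every chord, with derivative in $L^q$. This
derivative is $s\cdot\nabla v$, and the traces on $\Gamma_-$ and $\Gamma_+$ are the
initial and final values on the chords.

Fix $\lambda>0$ with $\lambda\ge\overline\mu+\overline\sigma$, and write \eqref{eq:rte} as
\begin{align}\label{eq:shift}
s\cdot\nabla\phi+\lambda\phi=\cK\phi+f,
\qquad \cK=(\lambda-\mu-\sigma)I+\sigma\Theta .
\end{align}
On a chord, $s\cdot\nabla v+\lambda v=h$ is the ordinary differential equation
$v'+\lambda v=h$. Its unique solution with initial value $g$ is $v=\cL h+\cJ g$, where,
with $\tau=\tau(r,s)$,
\begin{align*}
(\cL h)(r,s)=\int_0^{\tau}e^{-\lambda t}h(r-ts,s)\dd t,
\qquad (\cJ g)(r,s)=e^{-\lambda\tau}g(r-\tau s,s).
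\end{align*}
By \eqref{eq:chords} we have $\|\cJ g\|_q\le\ell^{1/q}\|g\|_{L^q(\Gamma_-;\sn)}$. The
other two operators are just as easy to bound.

\begin{lemma}\label{lem:bounds}
Under (A1)--(A3), every $h\in L^q$ satisfies
\begin{align*}
\|\cK h\|_q\le\lambda\|h\|_q
\qquad\text{and}\qquad
\|\cL h\|_q\le\frac{1-e^{-\lambda\ell}}{\lambda}\,\|h\|_q .
\end{align*}
Moreover, $\cL$ is bounded from $L^q$ to $\V^q$.
\end{lemma}

\begin{proof}
For fixed $r$, both $I$ and $\Theta$ have norm one on $L^q(\Sp)$, and their coefficients
in $\cK$ are nonnegative with sum at most $\lambda$. Integration over $r$ gives the first
bound. For the second, extend $h$ by zero outside $\R$. Then
$|\cL h(r,s)|\le\int_0^\ell e^{-\lambda t}|h(r-ts,s)|\dd t$. Translations in $r$ preserve
the $L^q$ norm, so Minkowski's inequality gives the claim. Finally,
$s\cdot\nabla\cL h=h-\lambda\cL h$, and $\cL h=0$ on $\Gamma_-$.
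\end{proof}

These bounds give the solution, with an estimate in which $f$ enters only through $\cL f$.

\begin{theorem}\label{thm:existence}
Assume (A1)--(A3), $f\in L^q$, and $g\in L^q(\Gamma_-;\sn)$. Then exactly one
$\phi\in\V^q$ solves \eqref{eq:rte}--\eqref{eq:bc}. It satisfies
\begin{align}\label{eq:fixed}
\phi=\cL(\cK\phi+f)+\cJ g
\qquad\text{and}\qquad
\|\phi\|_q\le e^{\lambda\ell}\,\|\cL f+\cJ g\|_q .
\end{align}
\end{theorem}

\begin{proof}
By \eqref{eq:shift}, the solutions in $\V^q$ are precisely the solutions in $L^q$ of the
equation in \eqref{eq:fixed}. Lemma~\ref{lem:bounds} gives
$\|\cL\cK\|\le1-e^{-\lambda\ell}$ on $L^q$. By the Neumann series, $I-\cL\cK$ has an
inverse of norm at most $e^{\lambda\ell}$.
\end{proof}

\section{Weak continuity of the parameter-to-solution map}\label{sec:weak}

Let $D(S)$ be the set of pairs $(\mu,\sigma)$ satisfying (A2)--(A3). For fixed data $f$
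and $g$, Theorem~\ref{thm:existence} defines the map
\begin{align*}
S:D(S)\subset L^p(\R)\times L^p(\R)\to\V^q,\qquad(\mu,\sigma)\mapsto\phi .
\end{align*}
We first show that $\cL$ damps oscillating factors that depend on the position alone.

\begin{lemma}\label{lem:osc}
Let $(a_j)$ be bounded in $L^\infty(\R)$, with $\int_\R a_j\psi\dd r\to0$ for all
$\psi\in L^1(\R)$. Then, for every $u\in L^q$,
\begin{align*}
a_ju\wto0\ \text{ in }L^q\qquad\text{and}\qquad\|\cL(a_ju)\|_q\to0 .
\end{align*}
\end{lemma}

\begin{proof}
For the first claim, let $v\in L^{q'}$, $1/q+1/q'=1$, and take $\psi=\Theta(uv)$.

The operators $u\mapsto\cL(a_ju)$ are uniformly bounded on $L^q$. By density, it is
enough to prove the second claim for bounded continuous $u$. After scaling, $|u|\le1$
and $|a_j|\le1$, so that $w_j=\cL(a_ju)$ satisfies $|w_j|\le\ell$.

On each chord, $w_j'+\lambda w_j=a_ju$. Since $w_j$ starts at zero, the integral of
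$w_j'w_j$ over the chord is nonnegative. Multiplying by $w_j$ and integrating with
\eqref{eq:chords}, we find
\begin{align}\label{eq:energy}
\lambda\|w_j\|_2^2\le\int_{\D}a_j\,u\,w_j\dd(r,s)\le\int_\R|\Theta(uw_j)|\dd r .
\end{align}
Now fix $r\in\R$ and regard $(t,s)$ as polar coordinates of the point $y=r-ts$. Then
$\mathrm{d}y=\omega\,t^{d-1}\dd t\dd s$, and
\begin{align*}
\Theta(uw_j)(r)
&=\int_\Sp\int_0^{\tau(r,s)}e^{-\lambda t}\,u(r,s)\,u(r-ts,s)\,a_j(r-ts)\dd t\dd s
 =\int_\R a_j(y)\,\psi_r(y)\dd y,
\end{align*}
where, with $t=|r-y|$ and $s=(r-y)/t$,
\begin{align*}
\psi_r(y)=\mathbf{1}_{\{t<\tau(r,s)\}}\,
\frac{e^{-\lambda t}\,u(r,s)\,u(y,s)}{\omega\,|r-y|^{d-1}} .
\end{align*}
The function $\psi_r$ lies in $L^1(\R)$ and does not depend on $j$. Hence
$\Theta(uw_j)(r)\to0$ for every $r$. Since $|\Theta(uw_j)|\le\ell$, dominated convergence
in \eqref{eq:energy} gives $\|w_j\|_2\to0$. The $w_j$ are uniformly bounded and $\D$ has
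finite measure, so $\|w_j\|_q\to0$ as well.
\end{proof}

We can now prove \cite[Theorem~3.2]{ES}. The statement below also admits $p=1$ and $q=1$,
and it adds convergence in the norm of $L^q$.

\begin{theorem}[Weak continuity]\label{thm:main}
Assume (A1), and let $1\le p,q<\infty$, $f\in L^q(\D)$, and $g\in L^q(\Gamma_-;\sn)$.
Suppose that $(\mu_j,\sigma_j)\in D(S)$ and $(\mu_j,\sigma_j)\wto(\mu,\sigma)$ in
$L^p(\R)\times L^p(\R)$. Then $(\mu,\sigma)\in D(S)$, and
\begin{align*}
S(\mu_j,\sigma_j)\to S(\mu,\sigma)\qquad\text{weakly in $\V^q$ and strongly in $L^q(\D)$.}
\end{align*}
\end{theorem}

\begin{proof}
Testing with indicator functions shows that the limit satisfies (A2)--(A3). The sequences
$\mu-\mu_j$ and $\sigma-\sigma_j$ are uniformly bounded, and their integrals against any
bounded function tend to zero. Bounded functions are dense in $L^1(\R)$, so both
sequences satisfy the hypothesis of Lemma~\ref{lem:osc}.

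Put $\phi=S(\mu,\sigma)$ and $z_j=S(\mu_j,\sigma_j)-\phi$. By subtraction, $z_j$ solves
\eqref{eq:rte}--\eqref{eq:bc} with parameters $(\mu_j,\sigma_j)$, zero inflow, and source
\begin{align*}
h_j=(\mu-\mu_j)\,\phi+(\sigma-\sigma_j)\,(\phi-\Theta\phi).
\end{align*}
Lemma~\ref{lem:osc}, applied with $u=\phi$ and with $u=\phi-\Theta\phi$, gives
$h_j\wto0$ and $\cL h_j\to0$ in $L^q$. Let $\cK_j$ be the operator in \eqref{eq:shift}
for $(\mu_j,\sigma_j)$. Then \eqref{eq:fixed} reads
\begin{align*}
z_j=\cL(\cK_jz_j+h_j),\qquad \|z_j\|_q\le e^{\lambda\ell}\|\cL h_j\|_q\to0 .
\end{align*}
This is the strong convergence. Since $\|\cK_jz_j\|_q\le\lambda\|z_j\|_q$, it also gives
$\cK_jz_j+h_j\wto0$ in $L^q$. The bounded linear map $\cL:L^q\to\V^q$ preserves weak
convergence, and therefore $z_j\wto0$ in $\V^q$.
\end{proof}

\section{The optimal control problem}\label{sec:control}

We return to the functional \eqref{eq:tikhonov}, keeping the notation of the last proof.

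\subsection{Existence of minimizers}
Norm convergence of the densities carries over to the measurements.

\begin{corollary}
Let $1<p,q<\infty$. In the situation of Theorem~\ref{thm:main},
$BS(\mu_j,\sigma_j)\to BS(\mu,\sigma)$ strongly in $L^q(\dR)$. For all $\alpha\ge0$,
$\md\in L^q(\dR)$, and $\mu_0,\sigma_0\in L^p(\R)$, the functional \eqref{eq:tikhonov}
attains its minimum on $D(S)$.
\end{corollary}

\begin{proof}
Integrate $(|z_j|^q)'\le q|z_j|^{q-1}|z_j'|$ along the chords. With \eqref{eq:chords}
and H\"older's inequality, this gives
\begin{align*}
\|Bz_j\|_{L^q(\dR)}^q\le\|z_j\|_{L^q(\Gamma_+;\sn)}^q
\le q\,\|z_j\|_q^{q-1}\,\|s\cdot\nabla z_j\|_q .
\end{align*}
The right-hand side tends to zero, because $\|z_j\|_q\to0$ and $(z_j)$ is bounded in
$\V^q$. Next, $D(S)$ is bounded in the reflexive space $L^p(\R)\times L^p(\R)$. A
minimizing sequence thus has a weakly convergent subsequence, whose limit lies in $D(S)$.
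Along it the first term of \eqref{eq:tikhonov} converges, and the other two are weakly
lower semicontinuous. So the limit is a minimizer.
\end{proof}

\subsection{Remarks and generalizations}
The convergence in $\V^q$ need not be strong. Indeed,
$s\cdot\nabla z_j-h_j=(\cK_j-\lambda I)z_j\to0$ in $L^q$, so $\|z_j\|_{\V^q}\to0$ if and
only if $\|h_j\|_q\to0$. Take $\sigma_j=\sigma$ and
$\mu_j=\frac12\overline\mu\,(1+\operatorname{sign}\sin(jr_1))\wto\frac12\overline\mu$.
Then $\|h_j\|_q=\frac12\overline\mu\,\|\phi\|_q$ for every $j$.

Isotropy of the scattering is not needed. The mean in \eqref{eq:rte} may be replaced by
any fixed linear operator of norm at most one on $L^q(\Sp)$, such as those given by the
symmetric stochastic kernels of \cite{HNR}. One makes the same replacement in $\cK$ and
$h_j$ and leaves Lemma~\ref{lem:osc} as it is. On the other hand, that lemma uses that
$a_j$ is independent of $s$ and that the directions carry surface measure. It does not
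give the Sobolev regularity, or treat the general velocity measures, of \cite{GLPS}.

\section{Conclusions}

The weak continuity theorem of \cite{ES} follows from two properties of the
constant-coefficient operator $\cL$. Its norm is less than $1/\lambda$, which gives
solvability and a bound that is uniform in the parameters. Its weighted directional means
have integrable kernels, which turns weak convergence of the parameters into norm
convergence of the densities. Both properties are verified by direct integration.

\end{document}
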